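# Consensus for Quantum Networks Without a Preferred Basis: A Sharp Threshold for Random Group Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** No state of a quantum network makes its subsystems agree on the outcome of every local measurement. The best agreement, averaged over measurement bases, is attained exactly on the symmetric subspace. We ask how fast $m$ subsystems of dimension $n$ can reach that subspace when they meet in uniformly random groups of $k$, keep no auxiliary memory, and use interactions that privilege no basis. For fixed $n,k\ge2$, the optimal worst-case number of interactions is $e^{\Theta(m)}$ if $k<n$, $\Theta(m^2)$ if $k=n=2$, $\Theta(m^{4/3})$ if $k=n\ge3$, and $\Theta(m\log m)$ if $k>n$. The lower bounds hold for all unitarily covariant channels, and one test-and-clone rule attains all four orders.

## I. Introduction

A population of classical agents can agree on one of $n$ opinions through random encounters, using a rule that treats all opinions alike. Pairwise encounters do so in polynomial time for every $n$ [1], [2]. This paper shows that the quantum version of this statement fails as soon as $n\ge3$, and determines what replaces it.

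Mazzarella, Sarlette and Ticozzi [3] introduced a hierarchy of consensus notions for quantum networks. The closest to classical agreement is single $\sigma$-measurement consensus ($\sigma$SMC), in which all agents obtain the same outcome on measuring $\sigma$. They proved that no state has this property for every $\sigma$. Their gossip algorithm refers to no particular observable, but it conserves the probability of a unanimous outcome for each of them. This suggests a question: *can interactions that are as basis-independent as gossip create as much agreement as the no-go result allows, and how long must they take?*

Later work analyzed continuous-time swapping [4] and general random unitary interactions [5]. These dynamics are unital, so they cannot create agreement from the maximally mixed state. Ticozzi [6] gave non-unital pairwise maps that drive qubits to the symmetric subspace, or to $\sigma$SMC. Relaxation times of related qubit models are studied in [7]. Both use a distinguished basis. Basis-independent processing is well developed for collective operations on many systems, including cloning [8], superbroadcasting [9], majority vote [10] and purity amplification [11], and Schur sampling has been implemented by random swap tests [12]. To our knowledge, the consensus time achievable by repeating a small basis-independent interaction on random groups has not been determined.

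We consider $m$ agents of dimension $n$, with no auxiliary memory. At each step a unitarily covariant channel acts on a uniformly random group of $k$ agents. Let $T_{n,k}(m)$ be the least number of steps in which such a protocol can bring every initial state to the symmetric subspace with probability at least $1/2$. We prove that, for fixed $n,k\ge2$ and $m\to\infty$,

$$
T_{n,k}(m)=\begin{cases}
e^{\Theta(m)} & k<n,\\
\Theta(m^2) & k=n=2,\\
\Theta(m^{4/3}) & k=n\ge3,\\
\Theta(m\log m) & k>n.
\end{cases}\tag{1}
$$

For $k<n$ even partial agreement is slow to appear: from the maximally mixed state, two agents agree with probability $1/n+O(1/m)$ for an exponentially long time. For $k\ge\max(n,3)$, our algorithm also computes a quantum plurality. Started from many copies of a state with a simple largest eigenvalue, it brings each agent close to the leading eigenvector.

Section II identifies the target states. Section III introduces the dynamics and proves the lower bounds. Section IV presents the algorithm, proves the upper bounds and discusses a qutrit example. Section V lists open directions. Notation, standard facts and three proofs are in the Appendix.

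## II. Consensus States

Classical agents are in consensus when they hold the same opinion, and this notion is unchanged if the opinions are relabeled. For quantum agents with Hilbert space $\mathcal H=\mathbb C^n$, relabeling becomes a change of basis, and $\sigma$SMC is not invariant under it.

For a nondegenerate observable $\sigma$ with spectral projectors $\Pi_j$, the probability of a unanimous outcome is

$$a(\rho,\sigma)=\sum_j\operatorname{Tr}(\Pi_j^{\otimes m}\rho).$$

The state is in $\sigma$SMC when this equals one [3]. Let $S_j$ denote the projector onto the symmetric subspace of $\mathcal H^{\otimes j}$.

**Definition 1 (BMC).** A state $\rho$ on $\mathcal H^{\otimes m}$ is in *Basis-free Measurement Consensus* if $\operatorname{Tr}(S_m\rho)=1$.

The name is justified by a standard computation.

**Proposition 1.** The average of $a(\rho,\sigma)$ over a Haar-random eigenbasis is maximal exactly when $\rho$ is in BMC. The averaged probability that two given agents agree is at most $2/(n+1)$, with equality for all pairs exactly when $\rho$ is in BMC.

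*Proof.* We have $\int(|\psi\rangle\langle\psi|)^{\otimes m}d\psi=S_m/\binom{n+m-1}{m}$ [13]. The average is therefore $n\operatorname{Tr}(S_m\rho)/\binom{n+m-1}{m}$. For the second claim, apply this formula to two-agent reduced states, and recall that transpositions generate all permutations. $\square$

BMC implies the symmetric state consensus of [3]. Gossip conserves $\operatorname{Tr}(S_m\rho)$, so it makes no progress toward BMC.

## III. Quantum Evolutions Without a Preferred Basis

Throughout, $n,k\ge2$ are fixed and $m$ is large. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $n,k$. They may change from line to line.

### A. Classical Dynamics and Neutrality

Agents could agree trivially by all adopting opinion 1. This is excluded by requiring the rule to be *neutral*, that is, to commute with relabelings of the opinions. In the voter model, a random agent copies another, and consensus takes $\Theta(m^2)$ interactions [1]. Majority-type rules, with a group size independent of $n$, need a nearly linear number of updates for fixed $n$ [2], [14].

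### B. Quantum Dynamics, Covariance and Timing

**Definition 2 (Covariant protocol).** A *rule* is a quantum channel $\Phi$ on $\mathcal H^{\otimes k}$ such that

$$\Phi(U^{\otimes k}\rho\,U^{\dagger\otimes k})=U^{\otimes k}\Phi(\rho)\,U^{\dagger\otimes k}$$

for every unitary $U$ on $\mathcal H$. A *protocol* is a prescribed sequence of rules $\Phi_t$, which may depend on $m$. At step $t$, the rule $\Phi_t$ acts on an independent, uniformly random ordered group of $k$ distinct agents.

The gossip interaction of [3] is a rule with $k=2$. We write $\mathcal E_t$ for the step averaged over the group, and $\rho_t=\mathcal E_t(\rho_{t-1})$.

**Definition 3 (Consensus time).** The consensus time of a protocol is the least $t$ such that $\operatorname{Tr}(S_m\rho_t)\ge1/2$ for every $\rho_0$. Its minimum over protocols is $T_{n,k}(m)$.

The Choi operator of a rule commutes with the conjugation action of $U^{\otimes k}$. We can thus choose Kraus operators $K$ that are each either invariant under this action or orthogonal to all invariant operators (cf. [15]). We call the latter *active*.

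For a probability vector $x$, let $\tau_x=\operatorname{diag}(x)$. The *activity* and the *drift* of the rule are

$$
\eta=\sum_{K\text{ active}}\operatorname{Tr}K^\dagger K\le n^k,\qquad
v_a(x)=\sum_K\operatorname{Tr}\big(K^\dagger[N_a,K]\,\tau_x^{\otimes k}\big),
$$

where $N_a$ counts the agents in level $a$. Thus $v_a(x)$ is the mean change of $N_a$ on the input $\tau_x^{\otimes k}$. Only active operators contribute, so $v$ is a polynomial with coefficients $O(\eta)$.

### C. A Classical Equivalent of the Dynamics

Let $P_\lambda$ be the Schur–Weyl projectors of the network, indexed by Young diagrams $\lambda$ (Appendix A). The operator $\mathcal E_t^\dagger(P_\mu)$ commutes with all permutations and all $U^{\otimes m}$. Hence

$$\mathcal E_t^\dagger(P_\mu)=\sum_\lambda p_t(\lambda,\mu)P_\lambda$$

for a stochastic matrix $p_t$. For every $\rho_0$, the numbers $\operatorname{Tr}(P_\lambda\rho_t)$ are therefore the law of a Markov chain on diagrams. BMC corresponds to the one-row diagram $(m)$. Schur–Weyl reductions of permutation-invariant dynamics are well known [16]. What we need is a drift estimate that remains valid when rows have nearly equal lengths.

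Put $x=\lambda/m$. Let $\omega_\lambda$ be the normalized projector onto the highest-weight vectors of weight $\lambda$. It is permutation invariant and supported on $P_\lambda$.

**Lemma 1.** The $k$-agent reduced state of $\omega_\lambda$ is $\tau_x^{\otimes k}+O((1-x_1)/m)$.

The proof is in Appendix B.

A step from $\lambda$ can be sampled as follows. Apply $\Phi$ to the first $k$ agents of $\omega_\lambda$, then measure jointly the diagram $\mu$ and the weight $w$, that is, the values of $N_1,\dots,N_n$. By fact (F2) of Appendix A, $\mu-w$ is a nonnegative combination of the vectors $\alpha_i=e_i-e_{i+1}$. In particular $\mu_1\ge w_1$.

**Lemma 2.** For every rule and every $\lambda$, we have $\|\mu-\lambda\|_1\le2k$, $\mathbb P(\mu\ne\lambda)\le\eta$, and

$$\mathbb E[\mu-\lambda]=v(x)+\sum_{i<n}r_i\alpha_i+O\big(\eta(1-x_1)/m\big),\tag{2}$$

where $r_i\ge0$ and $\sum_ir_i(\lambda_i-\lambda_{i+1})=O(\eta)$.

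*Proof.* The map $K\otimes\psi\mapsto K\psi$ intertwines the unitary actions. By (F3), $\mu-\lambda$ is a weight of the space of operators on $k$ agents. So is $w-\lambda$, and both therefore have $\ell^1$ norm at most $2k$. An invariant Kraus operator gives $\mu=w=\lambda$, and the active ones have total probability at most $\eta$.

By Lemma 1, $\mathbb E[w-\lambda]=v(x)+O(\eta(1-x_1)/m)$. Defining $r_i\ge0$ by $\mathbb E[\mu-w]=\sum_ir_i\alpha_i$ gives (2).

For $a<b$ we have $J_{ab}\omega_\lambda=0$. The Casimir identity (11) then yields

$$\mathbb E[q(\mu)-q(w)]=2\sum_K\sum_{a<b}\operatorname{Tr}\big([J_{ab},K]\,\omega_\lambda\,[J_{ab},K]^\dagger\big)=O(\eta),$$

because each commutator involves only $k$ agents. Moreover $q(\mu)-q(w)=2\langle\lambda,\mu-w\rangle+O(1)$, and the remainder vanishes unless $K$ is active. Taking expectations proves the last claim. $\square$

### D. Limits on the Speed of Consensus

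Let $\bar x=(1/n,\dots,1/n)$. The threshold in (1) comes from the following lemma: a rule on at most $n$ agents cannot amplify a small polarization to first order. Amplification of spin polarization by $SU(2)$-covariant channels was studied in [9], [15].

**Lemma 3.** For every rule, $v(\bar x+y)=-\gamma y+O(\eta|y|^2)$ on the simplex, with $\gamma$ a scalar. If $k\le n$, then

$$\gamma\ge\frac{n-k}{n^{k-1}(n^2-1)}\,\eta.$$

*Proof.* In this proof all collective operators act on $k$ agents. The bilinear form

$$B(X,Y)=\sum_K\operatorname{Tr}\big(K^\dagger[K,\hat X]\hat Y\big)$$

is invariant under simultaneous unitary conjugation and vanishes for $X=I$. Hence $B(X,Y)=b_0(\operatorname{Tr}XY-\operatorname{Tr}X\operatorname{Tr}Y/n)$ for some $b_0$. Expanding $\tau_{\bar x+y}^{\otimes k}$ gives the first claim, with $\gamma=n^{1-k}b_0$.

Let $\mathcal Q(K)=\sum_{a,b}[J_{ab},[J_{ba},K]]$ be the Casimir operator of the conjugation action. It equals $QK+KQ-2\sum_{a,b}J_{ab}KJ_{ba}$. Summing $B(|a\rangle\langle b|,|b\rangle\langle a|)$ over $a,b$ gives

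$$(n^2-1)b_0=\frac12\sum_{K\text{ active}}\operatorname{Tr}K^\dagger\big(KQ-QK+\mathcal Q(K)\big).$$

Decompose each active $K$ orthogonally according to its input diagram $\lambda$, its output diagram $\mu$, and its conjugation type $\nu\ne0$. Here $\lambda$ and $\mu$ have $k$ boxes, and the entries of $\nu$ sum to zero. It suffices to prove that every component satisfies

$$\tfrac12\big(q(\lambda)-q(\mu)+q(\nu)\big)\ge n-k.\tag{3}$$

If $\mu=\lambda$, this follows from $q(\nu)\ge2+(n-1)(\nu_1-\nu_n)\ge2n$.

Otherwise put $\zeta=\mu-\lambda$. By (F3), $\zeta$ is a weight of $V_\nu$, and so is its decreasing rearrangement. By (11),

$$q(\nu)\ge|\zeta|^2+\sum_{a<b}|\zeta_a-\zeta_b|.$$

The left side of (3) is thus at least

$$\sum_{a<b}(\zeta_b-\zeta_a)_+-\langle\lambda,\zeta\rangle.$$

Let $\lambda$ have $\ell$ nonzero rows, and let $j\ge1$ be the sum of the positive entries of $\zeta$. The negative entries sum to $-j$, and all occur in rows $a\le\ell$. Each $b>\ell$ therefore contributes at least $j$ to the first sum. Also $\langle\lambda,\zeta\rangle\le(\lambda_1-1)j$, since $\lambda_a\ge1$ wherever $\zeta_a<0$. We obtain the lower bound $j(n-\ell-\lambda_1+1)$. Since $\lambda_1+\ell-1\le k\le n$, this proves (3). $\square$

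**Theorem 1.** Every covariant protocol has consensus time $\Omega(m\log m)$. Its consensus time is $\Omega(m^{4/3})$ if $k=n$, $\Omega(m^2)$ if $k=n=2$, and at least $e^{cm}$ if $k<n$.

If $k<n$ and $\rho_0$ is maximally mixed, then for all $t\le e^{cm}$, any two agents measuring the same nondegenerate observable agree with probability $1/n+O(1/m)$.

*Proof.* Take $\rho_0$ maximally mixed throughout.

*Any $k$.* For $t\le(m\log m)/(2k)$, the expected number of agents never selected is $m(1-k/m)^t\ge\sqrt m/2$. These events are negatively correlated in pairs. By Chebyshev's inequality, four agents are untouched with probability $1-o(1)$. They lie in their symmetric subspace with probability $\binom{n+3}{4}n^{-4}\le5/16$. Hence $\operatorname{Tr}(S_m\rho_t)<1/2$.

For the other bounds put $y=x-\bar x$ and $Z=m^2|y|^2$. At BMC, $Z=(1-1/n)m^2$. Since $q(\lambda)=Z+m^2/n+O(m)$, identity (12) gives $\mathbb EZ_0=O(m)$. Write $\Delta$ for a one-step increment, conditioned on the current diagram. Lemmas 2 and 3 give

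$$\mathbb E\Delta Z=2m\langle y,v(x)\rangle+O(\eta)\le-2\gamma Z/m+C\eta\,(m|y|^3+1).\tag{4}$$

*Case $k=n$.* Here $\gamma\ge0$, so $\mathbb E\Delta Z\le C$ while $Z\le m^{4/3}$. By optional stopping, $Z$ exceeds $m^{4/3}$ by time $t$ with probability at most $C(m+t)m^{-4/3}$.

If $k=n=2$, then $v_1$ is a polynomial in $y_1$ of degree at most two, and it is odd by covariance. So $v=-\gamma y$ exactly, and $\mathbb E\Delta Z\le C$ everywhere. Thus $\operatorname{Tr}(S_m\rho_t)\le C(m+t)/m^2$.

*Case $k<n$.* Now $\gamma\ge c\eta$. For a small constant $\delta>0$ and all $Z\le\delta^2m^2$,

$$\mathbb E\Delta Z\le\eta(C-cZ/m),\qquad\mathbb E(\Delta Z)^2\le C\eta(Z+1),\qquad|\Delta Z|\le Cm.\tag{5}$$

For a small constant $\beta>0$, Taylor's formula then gives

$$\mathbb E\Delta e^{\beta Z/m}\le\frac{\beta\eta}{m}\,e^{\beta Z/m}\,(C-cZ/m)\le C.$$

Let $t_*$ be the first time that $Z>\delta^2m^2$. By optional stopping,

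$$\mathbb P(t_*\le t)\le\mathbb P(Z_0>\delta^2m^2/2)+\big(e^{\beta\delta^2m/2}+Ct\big)e^{-\beta\delta^2m}.$$

This is $O(1/m)$ for $t\le e^{\beta\delta^2m/2}$. By (5), the numbers $s_t=\mathbb E[Z_t;\,t_*>t]$ satisfy $s_t\le(1-c\eta_t/m)s_{t-1}+C\eta_t$, so $s_t=O(m)$. Since $Z\le m^2$, we get $\mathbb EZ_t=O(m)$ in this range of $t$. Hence $\operatorname{Tr}(S_m\rho_t)=O(1/m)$.

Finally, $\rho_t$ commutes with all permutations and all $U^{\otimes m}$. By (12), each swap has expectation $1/n+O(1/m)$. By the formula in Proposition 1, two agents agree with probability $(1+\langle\text{swap}\rangle)/(n+1)$, which proves the last claim. $\square$

## IV. A Cloning Algorithm for Quantum Consensus

### A. Test-and-Clone Interactions

In the classical $q$-voter model [17], an agent adopts the opinion of a unanimous panel. We replace unanimity by membership in the symmetric subspace, and copying by Werner's optimal cloner [8].

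Let the first $d=k-1$ agents of the group form the panel. The projector

$$R=S_d\otimes I-S_k$$

tests whether the panel is symmetric while the whole group is not. If the test succeeds, the last agent's state is discarded and the panel is cloned onto all $k$ agents:

$$\Phi(\rho)=(I-R)\rho(I-R)+\frac{k}{n+d}\,S_k\big(\operatorname{Tr}_k(R\rho R)\otimes I\big)S_k.\tag{6}$$

This map is covariant. It preserves the trace because $\operatorname{Tr}_kS_k=\frac{n+d}{k}S_d$, and it fixes every BMC state. Its active Kraus operators are

$$K_{ab}=\sqrt{k/(n+d)}\;S_k\,(|a\rangle\langle b|)^{(k)}R.$$

We measure the distance from consensus by $D=m-\lambda_1$.

**Lemma 4.** Under (6), $\mu-\lambda$ is zero or of the form $e_a-e_b$, and

$$cD/m\le\mathbb P(\mu_1=\lambda_1+1)\le\mathbb P(\mu\ne\lambda)\le\operatorname{Tr}(R\omega_\lambda)\le kD/m.$$

*Proof.* The $K_{ab}$ transform like the $|a\rangle\langle b|$, so (F3) gives the first claim. The diagram can change only if the test succeeds. As $R$ annihilates $|1\cdots1\rangle$, success has probability at most $kD/m$.

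For $b\ge2$, the operator $K_{1b}$ raises $w_1$ by one, which forces $\mu_1=\lambda_1+1$. It maps $|1\cdots1b\rangle$ to $\sqrt{k/(n+d)}\,(1-1/k)\,|1\cdots1\rangle$. On $\tau_x^{\otimes k}$ these operators therefore have total probability at least $cx_1^d(1-x_1)$. Since $x_1\ge1/n$, Lemma 1 gives the lower bound. $\square$

We next compute the drift. Let $h_j=\operatorname{Tr}(S_j\tau_x^{\otimes j})$ be the complete homogeneous symmetric polynomial of degree $j$ in $x$, and put

$$\theta=n/k,\qquad u(s)=\sum_{j=1}^dh_{d-j}s^j.$$

Then $x_a\partial_ah_d=u(x_a)$ and $x_a\partial_ah_k=x_a(h_d+u(x_a))$.

On the input $\tau_x^{\otimes k}$, the test succeeds with probability $\chi=h_1h_d-h_k$. In this unnormalized branch, $N_a$ has mean $x_a\partial_a\chi=(1-x_a)u(x_a)$. The discarded agent carries the part

$$b_a=x_ah_d-x_a\big(h_d+u(x_a)\big)/k.$$

If the panel has $j$ agents in level $a$, the cloner adds one more there with probability $(j+1)/(n+d)$. Hence

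$$v_a=-b_a+\frac{(1-x_a)u(x_a)-b_a+\chi}{n+d}=\frac{f(x_a)}{n+d},\tag{7}$$

where

$$f(s)=\chi+(1+\theta s)u(s)-(1+\theta)d\,h_d\,s.$$

For small $\varepsilon=1-x_1$, we have $\chi=\varepsilon+O(\varepsilon^2)$, $u(x_1)=d+O(\varepsilon)$ and $b_1=\varepsilon/k+O(\varepsilon^2)$. Therefore

$$(n+d)v_1=(d-\theta)\varepsilon+O(\varepsilon^2).\tag{8}$$

Away from consensus we follow the gap $G=x_1-x_2$. Write $f[s,s']$ for the divided difference of $f$, with its coefficients held fixed, and let $g=f[x_1,x_2]$. Then $(n+d)(v_1-v_2)=Gg$.

**Lemma 5.** Let $k\ge\max(n,3)$. Put $p=1$ if $k>n$, and $p=2$ if $k=n$. For every probability vector with $x_1\ge\dots\ge x_n$,

$$g\ge c\,x_2\,G^{p-1}.$$

The proof is in Appendix C.

### B. Convergence to Consensus

**Theorem 2.** The protocol that repeats rule (6) has consensus time $e^{O(m)}$ for all $n,k\ge2$. Its consensus time is $O(m^2)$ if $k=n=2$, $O(m^{4/3})$ if $k=n\ge3$, and $O(m\log m)$ if $k>n$. Together with Theorem 1, this proves (1).

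*Proof.* The diagram with $D=0$ is absorbing. We bound its hitting time from an arbitrary diagram.

*Any $k$.* By Lemma 4, while $D>0$ the diagram changes after $O(m)$ steps on average. Each change lowers $D$ with conditional probability at least $c$. Any $m$ successive changes thus lead to absorption with probability at least $c^m$, and the mean hitting time is $e^{O(m)}$.

*Case $k=n=2$.* The rule replaces the singlet by the maximally mixed triplet state, so it conserves the mean of $N_1$. Since $\mu_1\ge w_1$, we have $\mathbb E\Delta D\le0$. The function $\varphi(D)=\sum_{i=1}^D\sum_{j=i}^m1/j$ is increasing, is at most $m$, and has second difference $-1/D$. For $D>0$, Lemma 4 gives

$$\mathbb E\Delta\varphi\le-\mathbb P(\Delta D=-1)/D\le-c/m.$$

The mean hitting time is therefore $O(m^2)$.

*Case $k\ge\max(n,3)$.* We proceed in three steps.

*Step 1: the final approach.* Here $d>\theta$. By (2) and (8), there is a constant $\delta>0$ such that $\mathbb E\Delta D\le-cD/m$ whenever $D\le4\delta m$.

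Start from $D\le\delta m$. By optional stopping, $D$ ever exceeds $4\delta m$ with probability at most $1/4$. The probability that it has neither done so nor reached zero by time $t$ is at most $m(1-c/m)^t$. Absorption thus occurs within $O(m\log m)$ steps with probability at least $1/2$.

*Step 2: a smoothed gap.* Now suppose $D>\delta m$, so that $x_2\ge\delta/n$. Put $L=m^{p/(p+1)}$, which satisfies $(L/m)^p=1/L$, and define

$$Y=\lambda_1-L\log\sum_{j\ge2}e^{\lambda_j/L}.$$

Then $mG-L\log n\le Y\le mG$. The Hessian of $Y$ is $O(1/L)$. Its gradient is $(1,-\pi_2,\dots,-\pi_n)$, where $\pi_j\propto e^{\lambda_j/L}$ is a probability vector.

We have $\langle\nabla Y,\alpha_1\rangle\ge0$. For $i\ge2$,

$$\langle\nabla Y,\alpha_i\rangle=\pi_{i+1}-\pi_i\ge-(\lambda_i-\lambda_{i+1})/L.$$

Lemma 2 therefore gives

$$\mathbb E\Delta Y\ge\sum_{j\ge2}\pi_j(v_1-v_j)-C/L.$$

Write $s_j=x_2-x_j$. The coefficients of $f$ are bounded and $g\ge0$, so

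$$(n+d)(v_1-v_j)=(G+s_j)f[x_1,x_j]\ge Gg-C(G+s_j)s_j.$$

Since $\pi_j\le e^{-ms_j/L}$, we have $\pi_js_j=O(L/m)$ and $\pi_js_j^2=O(L^2/m^2)$. Lemma 5 now yields

$$\mathbb E\Delta Y\ge cG^p-C\Big(\frac{GL}{m}+\frac{L^2}{m^2}+\frac1L\Big)\ge cG^p-\frac CL.\tag{9}$$

For $p=1$ the last step uses $L/m=1/L$. For $p=2$ it uses Young's inequality on $GL/m$, together with $L^2/m^2=1/L$.

By Lemma 4, $|\Delta Y|\le2$, and $\Delta Y\ge1$ with probability at least $c$. The variable $z=Y/L$ lies in $[-\log n,\,m/L]$. For some constants $a,b>0$, it thus satisfies

$$\mathbb E\Delta z\ge\frac{az_+^p-b}{L^2},\qquad\mathbb E(\Delta z)^2\ge\frac a{L^2},\qquad|\Delta z|\le\frac2L.\tag{10}$$

*Step 3: a Lyapunov function.* Put $\kappa=4(b+1)/a$ and $A=\max\{1,2(b+5)/a\}$. Define $F$, up to an additive constant, by

$$F'(z)=e^{\kappa(z-A)}\quad(z\le A),\qquad F'(z)=(A/z)^p\quad(z\ge A).$$

If $z\le A-2/L$, then $F''\ge\kappa F'(z)/2$ along the whole step, for large $L$. By Taylor's formula and (10),

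$$L^2\,\mathbb E\Delta F\ge F'(z)(\kappa a/4-b)=F'(z)\ge e^{-\kappa(A+\log n)}.$$

If $z>A-2/L$, then $F'(z)z^p\ge A^p/2$ for large $L$. Also $F'\le1$, and $F''\ge-2$ almost everywhere. Hence

$$L^2\,\mathbb E\Delta F\ge aA^p/2-b-4\ge1.$$

So $\mathbb E\Delta F\ge c/L^2$ as long as $D>\delta m$. On $[-\log n,\,m/L]$, the function $F$ varies by $O(\log m)$ if $p=1$ and by $O(1)$ if $p=2$. By optional stopping, the mean time to reach $D\le\delta m$ is $O(m\log m)$ or $O(m^{4/3})$, respectively.

By Markov's inequality and Step 1, absorption occurs within a time of the same order with probability at least $1/4$, from any diagram. Three such periods raise this probability above $1/2$. $\square$

*Remark.* Since BMC is absorbing, running the protocol for $j$ times its consensus time leaves a failure probability of at most $2^{-j}$.

The consensus reached also expresses a property of the initial state.

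**Proposition 2 (Plurality).** Let $k\ge\max(n,3)$. Let $\tau$ be a fixed one-agent state whose largest eigenvalue is simple, with eigenvector $\psi$. Under rule (6) from $\rho_0=\tau^{\otimes m}$, the reduced state $\bar\rho_t$ of any agent satisfies

$$\lim_{m\to\infty}\ \liminf_{t\to\infty}\ \langle\psi|\bar\rho_t|\psi\rangle=1.$$

The proof is in Appendix D.

### C. A Qutrit Example

Take $n=3$. For pairs, (7) gives

$$v_1-v_2=-\tfrac38\,(x_1-x_2)\,x_3.$$

The leading level loses its advantage whenever the third level is populated. By Theorem 1, no other pairwise rule avoids an exponential delay.

For triples,

$$v_1-v_2=\tfrac35\,(x_1-x_2)(x_1x_2-x_3^2).$$

The advantage now grows, but only at second order near $\bar x$. Fluctuations must first produce a gap of about $m^{2/3}$ boxes, which takes about $m^{4/3}$ interactions.

For groups of four, $v(\bar x+y)=\frac5{72}y+O(|y|^2)$. The maximally mixed state is linearly unstable, and $\Theta(m\log m)$ interactions suffice.

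## V. Conclusions and Research Directions

For covariant, memoryless interactions on uniformly random groups, the optimal consensus time is governed by the comparison between group size and local dimension. Classical opinion dynamics has no such dependence on the number of opinions. In the quantum case, pairwise encounters are efficient only for qubits.

Our constants depend on $n$ and $k$, and we have not determined the best exponential rate for $k<n$. The lower bounds use both the random choice of groups and the absence of auxiliary memory. It would be interesting to know whether a sparse interaction graph, or a small memory at each agent, allows pairs of qutrits to overcome the exponential barrier.

## Appendix

### A. Notation and Standard Facts

For a one-agent operator $X$, let $X^{(s)}$ act on agent $s$, and put $\hat X=\sum_sX^{(s)}$. Let $J_{ab}=\sum_s(|a\rangle\langle b|)^{(s)}$ and $N_a=J_{aa}$. A *weight* is a vector of joint eigenvalues of the $N_a$. A *highest-weight vector* is a joint eigenvector annihilated by all $J_{ab}$ with $a<b$. We write $V_\nu$ for the irreducible representation of $U(n)$ with highest weight $\nu$, $e_a$ for the standard basis vectors, and $|\cdot|$ for the Euclidean norm.

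We use the following facts [18].

**(F1)** $\mathcal H^{\otimes m}=\bigoplus_\lambda V_\lambda\otimes W_\lambda$, over the Young diagrams $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $m$ boxes. The $W_\lambda$ are inequivalent irreducible representations of the permutation group. The projectors $P_\lambda$ onto the summands span the operators that commute with both actions, and $P_{(m)}=S_m$.

**(F2)** The set of weights of $V_\nu$ is invariant under permutations of the coordinates. For each weight $w$, the vector $\nu-w$ is a nonnegative combination of the $\alpha_i$.

**(F3)** If $V_\mu$ occurs in $V_\lambda\otimes W$, then $\mu-\lambda$ is a weight of $W$.

**(F4)** The Casimir operator $Q=\sum_{a,b}J_{ab}J_{ba}$ acts on $V_\nu$ as the scalar $q(\nu)=|\nu|^2+\sum_{a<b}(\nu_a-\nu_b)$. In any unitary representation,

$$Q=q(N_1,\dots,N_n)+2\sum_{a<b}J_{ab}^\dagger J_{ab}.\tag{11}$$

On $\mathcal H^{\otimes m}$, with $U_{(s,s')}$ the swap of two agents,

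$$Q=nm\,I+2\sum_{s<s'}U_{(s,s')}.\tag{12}$$

### B. Proof of Lemma 1

Let $X=X_1\otimes\dots\otimes X_k$, and let $\Sigma_X$ be the sum of its placements on all ordered groups of distinct agents. Expanding $\hat X_1\cdots\hat X_k$ gives $\Sigma_X$ plus sums of the same kind on fewer agents. By induction,

$$\Sigma_X=\hat X_1\cdots\hat X_k+(\text{a polynomial in the }J_{ab}\text{ of degree}<k),\tag{13}$$

with coefficients independent of $m$.

In each monomial, move the $J_{ab}$ with $a<b$ to the right and those with $a>b$ to the left. The resulting commutators lower the degree, and only monomials in the $N_a$ have nonzero expectation in $\omega_\lambda$. Thus $\operatorname{Tr}(\Sigma_X\omega_\lambda)$ equals $m^k\operatorname{Tr}(X\tau_x^{\otimes k})$ plus a fixed polynomial in $\lambda$ of degree less than $k$.

Divide by $m(m-1)\cdots(m-k+1)$. The expectation of $X$ in the reduced state then differs from $\operatorname{Tr}(X\tau_x^{\otimes k})$ by a polynomial in $x$ of degree at most $k$, with coefficients $O(1/m)$. This polynomial vanishes at $x=e_1$, where $\omega_\lambda=(|1\rangle\langle1|)^{\otimes m}$. It is therefore $O((1-x_1)/m)$. $\square$

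### C. Proof of Lemma 5

Let $H_j=h_j(x_1,x_1,x_2,x_2,x_3,\dots,x_n)$. The divided differences of $u(s)$ and $su(s)$ at $x_1,x_2$ are $H_{d-1}$ and $H_d-h_d$. Using $h_1=1$, we obtain the homogeneous expression

$$g=h_1H_{d-1}+\theta H_d-(n+d)h_d.$$

Put $z_r=x_r-x_{r+1}\ge0$, with $x_{n+1}=0$. We claim that every monomial of degree $d$ in the $z_r$ has a positive coefficient in $g$, with two exceptions. The coefficient of $z_1^d$ is zero, and that of $z_n^d$ is zero when $k=n$.

The claim implies the lemma. Indeed, the polynomial $x_1^{d-p}x_2G^{p-1}$ contains no exceptional monomial, so it is at most $Cg$, and $x_1\ge1/n$.

To compute the coefficients, let $\Gamma_r$ be the partial sums of independent exponential variables of mean one. Then $l!\,h_l=\mathbb E(\sum_rz_r\Gamma_r)^l$. For $r_1\le\dots\le r_l$,

$$\mathbb E\prod_{j=1}^l\Gamma_{r_j}=\prod_{j=1}^l(r_j+j-1).$$

This follows by induction on $l$, because $\Gamma_{r_l}$ is independent of the ratios $\Gamma_{r_j}/\Gamma_{r_l}$. The same representation holds for $H_l$ with $\Gamma_r$ replaced by $\Gamma_{r'}$, where $1'=2$ and $r'=r+2$ for $r\ge2$.

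Fix $r_1\le\dots\le r_d$. Let $A_l$ and $B_l$ be the coefficients of $z_{r_1}\cdots z_{r_l}$ in $h_1H_{l-1}$ and in $H_l$, each divided by its coefficient in $h_l$. Since $h_1=\sum_rrz_r$,

$$
A_l=\frac{\sum_{i\le l}r_i\prod_{j<i}(r_j'+j-1)\prod_{i<j\le l}(r_j'+j-2)}{\prod_{j\le l}(r_j+j-1)},\qquad
B_l=\prod_{j\le l}\frac{r_j'+j-1}{r_j+j-1}.
$$

We must compare $A_d+\theta B_d$ with $n+d$. We have $A_0=0$ and $B_0=1$. If $r_l=1$, then $A_l=l$ and $B_l=l+1$. If $r=r_l\ge2$, then

$$A_l=\frac{(r+l)A_{l-1}+rB_{l-1}}{r+l-1},\qquad B_l=\frac{r+l+1}{r+l-1}\,B_{l-1}.\tag{14}$$

*Case $r_1\ge2$.* For every $r\ge r_l$,

$$A_l\ge\frac{l(r+l)}{r+1},\qquad B_l\ge\frac{(r+l)(r+l+1)}{r(r+1)}.$$

These bounds hold at $l=0$ for all $r$. They propagate through (14) for $r=r_l$, and their right sides are nonincreasing in $r$. Taking $l=d$ and $r=n$ gives

$$A_d+\theta B_d-(n+d)\ge\frac{(n+d)(k-1)(k-n)}{k(n+1)}\ge0.$$

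The first inequality is strict unless all $r_j=n$, by the product formula for $B_d$.

*Case $r_1=1$.* Along the initial run of ones, we have $A_l=l$, $A_l+B_l=2l+1$ and $B_l\ge2$. Suppose that $A_{l-1}\ge l-1$, $A_{l-1}+B_{l-1}\ge2l-1$, $B_{l-1}\ge2$ and $r=r_l\ge2$. By (14), $B$ increases, $A$ increases by at least one, and $A+B$ increases by

$$\frac{A_{l-1}+B_{l-1}+(r+1)B_{l-1}}{r+l-1}\ge\frac{2l+2r+1}{r+l-1}>2.$$

Hence $A_d\ge d$ and $A_d+B_d\ge d+k$, the latter strictly unless all $r_j=1$. Since $0<\theta\le1$,

$$A_d+\theta B_d=(1-\theta)A_d+\theta(A_d+B_d)\ge d+n,$$

with equality exactly for $z_1^d$. This proves the claim. $\square$

### D. Proof of Proposition 2

By covariance, take $\tau=\tau_x$ with $x_1>x_2\ge\dots\ge x_n$, so that $\psi=|1\rangle$. Let $x(s)$ solve $\dot x=v(x)$ from this point. It stays in the simplex, and by (7) it stays ordered. Lemma 5 gives $\dot G\ge cx_2G^p$, so $\int_0^\infty x_2\,ds<\infty$. Given $\varepsilon>0$, we can thus choose $s_0$ with $x_1(s_0)\ge1-\varepsilon$.

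We first use a standard mean-field estimate. For $t\le s_0m$, put

$$X_{ab}=J_{ab}-m\,x_a(t/m)\delta_{ab}I,\qquad\Xi_t=\sum_{a,b}\operatorname{Tr}(X_{ab}^\dagger X_{ab}\,\rho_t).$$

The initial state is a product, so $\Xi_0=O(m)$. Let $M_{ab}$ be the average over groups of $\sum_KK^\dagger[J_{ab},K]$, minus $v_a(x(t/m))\delta_{ab}I$. Expanding with $X_{ab}K=KX_{ab}+[J_{ab},K]$ gives

$$\Xi_{t+1}=\Xi_t+2\operatorname{Re}\sum_{a,b}\operatorname{Tr}(X_{ab}^\dagger M_{ab}\,\rho_t)+O(1).$$

By (13), $M_{ab}$ is a polynomial in the $J_{ij}/m$, up to $O(1/m)$ in norm. This polynomial vanishes at $J_{ij}/m=x_i(t/m)\delta_{ij}$. For $a=b$ this is the definition of $v$, and for $a\ne b$ it follows from covariance under diagonal unitaries. Telescoping each monomial gives $M_{ab}=\sum_{i,j}O(1)\,X_{ij}/m+O(1/m)$.

By Cauchy–Schwarz, $\Xi_{t+1}\le(1+C/m)\Xi_t+C$. At $t_0=\lfloor s_0m\rfloor$ we thus have $\Xi_{t_0}\le Ce^{Cs_0}m$. For large $m$, it follows that $\operatorname{Tr}(N_1\rho_{t_0})\ge(1-2\varepsilon)m$, and hence $\mathbb ED_{t_0}\le2\varepsilon m$ by (F2).

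From $t_0$ on, measure the diagram after every step. This does not change $\rho_t$, because permutation-invariant states commute with the $P_\lambda$. By Step 1 of the proof of Theorem 2, $D$ ever exceeds $4\delta m$ with probability at most $C\varepsilon$. The expected sum of $D_t/m$ up to that time is at most $C\varepsilon m$.

The group average of $R$ commutes with both actions in (F1). In any state with diagram $\lambda$, the test therefore succeeds with probability at most $kD/m$, by Lemma 4. Each $K_{ab}$ changes $N_1$ by at most one, so a step changes the mean of $N_1$ by at most this probability. On the event that $D$ exceeds $4\delta m$, the further loss is at most $m$.

Therefore $\operatorname{Tr}(N_1\rho_t)\ge(1-C\varepsilon)m$ for all $t\ge t_0$. Since $\langle1|\bar\rho_t|1\rangle=\operatorname{Tr}(N_1\rho_t)/m$ and $\varepsilon$ is arbitrary, the proposition follows. $\square$
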